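# On the Stability of Random Matrix Products with Arbitrary Noise: An Exact Criterion and the Optimal Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which noise sequences make the random matrix products of linear stochastic approximation exponentially stable in $L^p$. No Markov property, mixing or stationarity is assumed, and the matrices may be unbounded. All products with a Hurwitz mean are stable in all moments if and only if scalar averages over arbitrary sets of times obey a Chernoff bound and a product moment bound holds. The criterion does not involve the order of the observations. For noise with sub-Gaussian sums, we find the largest safe step size up to a universal constant. It contains an unavoidable logarithm caused by non-commutativity. For non-increasing step sizes and bounded matrices we give a second exact criterion: scalar recursions no longer decide stability, but symmetric $2\times2$ recursions do. Applications include finite-time error bounds, replay of data in any order, and TD($\lambda$) with untruncated traces and unbounded features.

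## 1. Introduction

Linear stochastic approximation (LSA) solves a system $A\theta^\star=b$ from observations $(Z_k)_{k\ge1}$ through the recursion

$$\theta_n=\theta_{n-1}+\alpha_n\{\bar b(Z_n)-\bar A(Z_n)\theta_{n-1}\}.\tag{1}$$

It covers adaptive filters and temporal difference (TD) learning. With $\xi_k=\bar b(Z_k)-\bar A(Z_k)\theta^\star$, the error $\tilde\theta_n=\theta_n-\theta^\star$ equals

$$\tilde\theta_n=\Gamma_{1:n}\tilde\theta_0+\sum_{k=1}^n\alpha_k\Gamma_{k+1:n}\xi_k,\qquad \Gamma_{m+1:n}=\prod_{k=m+1}^n\{\mathrm I-\alpha_k\bar A(Z_k)\}.\tag{2}$$

Moment bounds for (1) rest on the following property, which we take from Durmus et al. (2021). Let $(Z_k)$ be defined under a family of laws $(\mathbb P_x)$, and let $V(x)\ge1$ be a weight. Call $\bar A$ **$p$-stable** if there are $\bar\alpha,c,C>0$ such that

$$\mathbb E_x\|\Gamma_{m+1:n}\|^p\le C\,V(x)\exp\Big(-c\sum_{k=m+1}^n\alpha_k\Big)\tag{3}$$

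for all $x$, all $m<n$ and all step sequences in $(0,\bar\alpha]$. For a Markov chain, $x$ is the initial state. A single law with $V=1$ is also allowed.

Versions of (3) have been proved under mixing conditions (Guo, 1994; Guo and Ljung, 1995), under uniform ergodicity (Srikant and Ying, 2019; Durmus et al., 2025), and under super-Lyapunov drift conditions (Priouret and Veretennikov, 1998; Durmus et al., 2021). Borkar et al. (2025) and Lauand and Meyn (2024) use such drift conditions for nonlinear recursions. Counterexamples show that these assumptions cannot simply be dropped. We identify the property of the noise that (3) requires.

**Contributions and Organization.**

- We give a necessary and sufficient condition, for an arbitrary noise sequence, under which every matrix function with a Hurwitz mean is $p$-stable (Theorem 1).
- We show that a Hoeffding inequality for scalar sums implies stability at an explicit step size, which is optimal up to a universal constant (Theorem 2).
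- For bounded matrices and non-increasing steps we give a different exact criterion. Here dimension two is decisive and dimension one is not (Example 1 and Theorem 3).
- We derive error bounds for LSA (Theorem 4), and treat drift conditions, replayed data and TD($\lambda$).

Section 2 contains the stability theorems and the two main proofs. Section 3 contains the applications. The remaining proofs are in the appendices.

**Notations.** Norms are Euclidean for vectors and spectral for matrices. Later factors in a product stand on the left. For $Y\ge0$ put

$$\mathsf E[Y]=\sup_x\mathbb E_x[Y]/V(x),\qquad \mathsf P(B)=\mathsf E[\mathbb 1_B],\qquad \|X\|_p=\mathsf E[\|X\|^p]^{1/p}.$$

The functional $\mathsf E$ is monotone and sublinear, has $\mathsf E[1]\le1$, and satisfies the inequalities of Hölder and Minkowski. The letters $S,T$ denote finite sets of times. By Fatou's lemma, (3) extends to step sequences that contain zeros.

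## 2. Main Results

Fix a probability measure $\pi$ on the state space of $Z_k$. Let $\mathcal F$ be a linear space of $\pi$-integrable functions that contains the constants and is closed under $f\mapsto|f|$. One example is the space of measurable functions bounded by a multiple of a given envelope. Another is the space of Lipschitz functions, when $\pi$ has a first moment.

Let $\mathcal H$ be the set of square matrix functions $\bar A$, of any dimension, with entries in $\mathcal F$ and such that $-A=-\pi(\bar A)$ is Hurwitz. Consider the following conditions.

**C1.** For every bounded $f\in\mathcal F$ and $\epsilon>0$ there are $K,c>0$ such that, for all $S$,
$$\mathsf P\Big(\Big|\sum_{k\in S}\{f(Z_k)-\pi(f)\}\Big|>\epsilon|S|\Big)\le Ke^{-c|S|}.$$

**C2($p$).** For every $g\in\mathcal F$ there is $K$ such that $\mathsf E\prod_{k\in T}|g(Z_k)|^p\le K^{1+|T|}$ for all $T$.

For a single exponent $p$, the exact condition is their joint form.

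**C($p$).** For every bounded $f\in\mathcal F$ with $\pi(f)<0$ and every $g\in\mathcal F$, there are $\delta,K>0$ such that, for all $S,T$,
$$\mathsf E\Big[\exp\Big(\delta\sum_{k\in S}f(Z_k)\Big)\prod_{k\in T}|g(Z_k)|^p\Big]\le K^{1+|T|}.\tag{4}$$

C1 is equivalent to the case $T=\emptyset$ of (4). In one direction, use $e^{\delta\sum_S f}\le1+e^{\delta\|f\|_\infty|S|}\mathbb 1\{\sum_Sf>0\}$. In the other, apply Markov's inequality with the functions $\pm(f-\pi(f))-\epsilon/2$. Together with Hölder's inequality, this gives for $q>p$

$$\text{C1 and C2}(q)\ \Longrightarrow\ \text{C}(p)\ \Longrightarrow\ \text{C1 and C2}(p).\tag{5}$$

**Theorem 1.** *Let $(Z_k)$ be any sequence and let $p>1$. The following are equivalent.*

*(a) Every $\bar A\in\mathcal H$ is $p$-stable.*

*(b) Every scalar $\bar A\in\mathcal H$ is $p$-stable.*

*(c) C($p$) holds.*

*In that case, for every $\bar A\in\mathcal H$ and $0<a<\min\operatorname{Re}\operatorname{spec}(A)$, there are $\bar\alpha,C$ such that for all steps in $[0,\bar\alpha]$,*
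$$\|\Gamma_{m+1:n}\|_p\le C\exp\Big(-a\sum_{k=m+1}^n\alpha_k\Big).$$
*In particular, every $\bar A\in\mathcal H$ is $p$-stable for every $p$ if and only if C1 holds and C2($p$) holds for every $p$.*

The product is ordered and non-commutative, whereas C($p$) is invariant under every permutation of time. C1 is an exponential version of the subsequence ergodic theorem of Blum and Hanson (1960).

The two known counterexamples violate one condition each. The renewal chain of Durmus et al. (2021, Example 1) violates C1. The M/M/1 queue of Borkar et al. (2025) violates C2($p$), because $n$ consecutive arrivals have probability $e^{-O(n)}$ and make the product of the queue lengths at least $n!$.

Earlier converse results answer different questions. Guo, Ljung and Wang (1997) characterize the excitation that the LMS algorithm needs within a class of weakly dependent inputs. Hosoe and Hagiwara (2022) characterize mean-square stability of a fixed system through a random Lyapunov inequality.

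We turn to the size of $\bar\alpha$. Write the $k$-th random matrix as $A+\tilde A_k$. If $0<a<\min\operatorname{Re}\operatorname{spec}(A)$, the Lyapunov equation for $A-a\mathrm I$ provides coordinates in which

$$\langle u,Au\rangle\ge a\|u\|^2\quad\text{for all }u\in\mathbb R^d.\tag{6}$$

**SG($\sigma$).** For all $n$ and all deterministic vectors $u_k,v_k$,
$$\mathsf E\exp\Big(\sum_{k\le n}\langle u_k,\tilde A_kv_k\rangle\Big)\le\exp\Big(\frac{\sigma^2}2\sum_{k\le n}\|u_k\|^2\|v_k\|^2\Big).$$

This is an unconditional bound on scalar sums. A constant prefactor can be absorbed into $V$. For $\sigma>0$ and $0<\alpha\le1/a$, define

$$\kappa(\alpha)=\frac{\alpha\sigma^2}{a}\Big\{p+d\log\frac e{a\alpha}\Big\}.$$

**Theorem 2.** *There are universal constants $c_*,C_*>0$ with the following properties.*

*(a) Assume (6) and SG($\sigma$), and let $p\ge1$. If $\bar\alpha\le a/\|A\|^2$ and $\kappa(\bar\alpha)\le c_*$, then for all steps in $[0,\bar\alpha]$ and all $m<n$,*
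$$\|\Gamma_{m+1:n}\|_p\le2\exp\Big(-\frac a4\sum_{k=m+1}^n\alpha_k\Big).$$

*(b) Let $d\ge3$, $p\ge2$, $\alpha\le1/(2a)$ and $\kappa(\alpha)\ge C_*$. There is a centered Gaussian sequence satisfying SG($\sigma$) such that, with $A=a\mathrm I$ and constant step $\alpha$, $\sup_n\mathbb E\|\Gamma_{1:n}\|^p=\infty$.*

For $\sigma\ge a$, the noise therefore limits the step size, in the worst case, to the order
$$\frac{a}{\sigma^2\{p+d\log(ed\sigma^2/a^2)\}}.$$
No factor $\log(1/\alpha)$ appears in the known bounds for independent or uniformly ergodic noise (Huang et al., 2022; Durmus et al., 2025). Those bounds use conditional expectations, and for bounded matrices they also depend better on $d$. Part (b) shows that neither improvement is possible under SG($\sigma$) alone.

Most published stability theorems, including that of Durmus et al. (2021), are proved for constant or non-increasing steps. With this restriction, the equivalence between scalars and matrices fails. For $f$ with $\pi(f)=0$ and $\|f\|_\infty\le1/2$, and for $0<\epsilon\le1$, put

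$$A_{f,\epsilon}(z)=\begin{pmatrix}\epsilon&-f(z)\\-f(z)&1+\epsilon\end{pmatrix}.\tag{7}$$

**Example 1.** Let $(Z_k)$ be the stationary sequence in $\{-1,1\}$ obtained by concatenating independent words. With probability $1/2$, a word is a single uniform sign. Otherwise it is $N$ repetitions of the pattern "$L$ plus signs, then $L$ minus signs", where $(L,N)$ has weight proportional to $e^{-L}N^{-3}$.

Every scalar function with positive mean satisfies (3) for every $p$ along non-increasing steps. Yet for $A_{f,\epsilon}$ with $f(z)=z/2$ and $\epsilon=1/200$, the sequence $\mathbb E\|\Gamma_{1:n}\|$ is unbounded for every sufficiently small constant step. The proof is in Appendix B.

**Theorem 3.** *Suppose that all functions in $\mathcal F$ are bounded. The following are equivalent.*

*(a) Every $\bar A\in\mathcal H$ satisfies (3) for every $p\ge1$ along non-increasing steps.*

*(b) For every matrix (7) with $f\in\mathcal F$, there are arbitrarily small constant steps with $\sup_{m<n}\mathsf E\|\Gamma_{m+1:n}\|<\infty$.*

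*(c) For every $f\in\mathcal F$ and $\epsilon>0$ there are an integer $h$ and $K,c>0$ such that, for all $m,N$,*
$$\mathsf P\Big(\sum_{j=1}^N\Big|\sum_{k=m+(j-1)h+1}^{m+jh}\{f(Z_k)-\pi(f)\}\Big|>\epsilon hN\Big)\le Ke^{-cN}.$$

The sufficiency of block conditions like (c) goes back to Guo and Ljung (1995). The new assertions are necessity and the reduction to (7). Instability of planar systems under slow random switching was studied by Benaïm et al. (2014).

### 2.1 Proof of Theorem 1

Clearly (a) implies (b). Assume (b), and take $f,g$ as in C($p$). We may suppose that $g\ge0$ and $\|f\|_\infty\le1$. Write $\pi(f)=-3\epsilon$ and choose $\beta>0$ with $\beta\pi(g)\le\epsilon$. Then $\bar A=-f-\epsilon-\beta g$ belongs to $\mathcal H$.

Use the step $\alpha=\min(\bar\alpha,\epsilon/4)$ on $S\cup T$ and zero elsewhere. Since $1+t\ge e^{t-t^2}$ for $|t|\le1/2$, we have $1-\alpha\bar A\ge e^{\alpha f}+\alpha\beta g$. Keep the first term on $S\setminus T$ and the second on $T$. As $e^{\alpha f}\le e$, (3) gives
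$$\mathsf E\Big[e^{p\alpha\sum_Sf(Z_k)}\prod_Tg(Z_k)^p\Big]\le C\{e/(\alpha\beta)\}^{p|T|},$$
which is (c). It remains to derive the stated bound from (c).

**Step 1: Truncation and block decomposition.** Choose $a_0$ with $a<a_0<\min\operatorname{Re}\operatorname{spec}(A)$. Conjugation preserves $\mathcal H$, so we may assume (6) with $a_0$ in place of $a$. Put $\epsilon=\min\{1,(a_0-a)/6\}$ and $g=\sum_{i,j}|\bar A_{ij}|$. Let $K_0\ge1$ be the constant of C2($p$) for $g$, and put $\gamma=\epsilon/K_0$.

Let $A'$ be $\bar A$ with its entries clipped to $[-M,M]$. These entries belong to $\mathcal F$. Moreover $\|A'\|\le B:=dM$ and $\|\bar A-A'\|\le g_M:=g\mathbb 1\{g>M\}$. We have
$$(1+4\alpha g_M)^p-1\le C_p(\alpha g_M+\alpha^pg_M^p)\le C_p(M^{1-p}+\alpha^{p-1})\,\alpha g^p.$$
Since $p>1$, we can fix $M$ so that $\pi(g_M)\le\epsilon$, $B\ge\max(1,\|A\|)$, and $(1+4\alpha g_M)^p\le1+\gamma\alpha g^p$ for all small $\alpha$.

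Put $\eta=\epsilon/(4B^2)$, and let $I$ be an interval of times with $t_I:=\sum_{k\in I}\alpha_k\le2\eta$. Write $\Gamma_I$ and $\Gamma'_I$ for the products over $I$ formed with $\bar A$ and $A'$, and set $D_I=\sum_{k\in I}\alpha_k\{A'(Z_k)-\pi(A')\}$.

The terms of order at least two in $\Gamma_I'$ have total norm at most $(Bt_I)^2\le\epsilon t_I$. Also $\|\mathrm I-t_IA\|\le1-a_0t_I+\epsilon t_I$. Hence
$$\|\Gamma'_I\|\le b_I:=1-(a_0-3\epsilon)t_I+\|D_I\|,\qquad b_I\ge1/2.\tag{8}$$
Expanding the difference of the products gives $\|\Gamma_I-\Gamma'_I\|\le e^{Bt_I}\{\prod_I(1+\alpha_kg_M(Z_k))-1\}$, and $e^{Bt_I}\le2$. Therefore
$$\|\Gamma_I\|\le b_I\prod_{k\in I}\{1+4\alpha_kg_M(Z_k)\}.$$

Let $\bar\alpha\le\eta$ and $t=\sum_{k=m+1}^n\alpha_k$. Cut $\{m+1,\dots,n\}$ into $N\le1+t/\eta$ intervals with $t_I\le2\eta$. Let $f_1,\dots,f_r$, with $r=2d^2$, be the functions $\pm d\{A'_{ij}-\pi(A'_{ij})\}-\epsilon$. Then $\|D_I\|\le\epsilon t_I+\max_i\sum_{k\in I}\alpha_kf_i(Z_k)$, so
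$$\|\Gamma_{m+1:n}\|^p\le e^{-p(a_0-4\epsilon)t}\,Ye^{pX},\tag{9}$$
where
$$Y=\prod_{k=m+1}^n\{1+\gamma\alpha_kg(Z_k)^p\},\qquad X=\sum_I\max_i\sum_{k\in I}\alpha_kf_i(Z_k).$$

**Step 2: From sets of times to the maximum.** Expand $Y$ as a sum over sets $T$. Then C2($p$) and (4) give, for suitable $\delta_i,K$,
$$\mathsf E[Y]\le K_0e^{\epsilon t},\qquad \mathsf E\big[Ye^{\delta_i\sum_Sf_i(Z_k)}\big]\le Ke^{Kt}.$$
Any weights $s_k\in[0,\delta_i]$ can be written as
$$s_k=\int_0^1\delta_i\,\mathbb 1\{s_k>u\delta_i\}\,du.\tag{10}$$
By Jensen's inequality, the second bound therefore holds with $\sum_ks_kf_i(Z_k)$ in the exponent.

Let $R\ge p$, and suppose that $rR\bar\alpha\le\min_i\delta_i$. Fix an index $i(I)$ for each interval. By convexity,
$$\exp\Big(R\sum_I\sum_{k\in I}\alpha_kf_{i(I)}(Z_k)\Big)\le\frac1r\sum_{i=1}^r\exp\Big(rR\sum_{I:\,i(I)=i}\ \sum_{k\in I}\alpha_kf_i(Z_k)\Big).$$
Summing over the $r^N$ choices of indices gives $\mathsf E[Ye^{RX}]\le r^NKe^{Kt}$.

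**Step 3: Collecting terms.** The factor $r^N$ does not depend on $R$. By Hölder's inequality,
$$\mathsf E[Ye^{pX}]\le\mathsf E[Y]^{1-p/R}\,\mathsf E[Ye^{RX}]^{p/R}\le C\exp\Big\{\epsilon t+\frac pR\Big(K+\frac{\log r}\eta\Big)t\Big\}.$$
Choose $R$ so that the exponent is at most $2\epsilon t$, and then choose $\bar\alpha$. By (9), $\|\Gamma_{m+1:n}\|_p\le Ce^{-(a_0-6\epsilon)t}\le Ce^{-at}$. The last assertion of the theorem follows from (5). ∎

### 2.2 Proof of Theorem 2(a)

We bound the product by linear functions of the noise at all dyadic scales. The recursion resembles the proofs of the Rademacher–Menshov inequality (Kashin and Saakyan, 1989) and of the sewing lemma (Gubinelli, 2004). We run it on logarithms, so that it remains valid when the noise is large.

**Step 1: A dyadic partition.** Discard the times with $\alpha_k=0$, which preserves SG($\sigma$). Put
$$w_k=a\alpha_k\le1,\quad w_I=\sum_{k\in I}w_k,\quad w=\sum_{k=m+1}^nw_k,\quad \nu=\frac{\sigma^2\bar\alpha}a,\quad \Lambda=\log\frac e{a\bar\alpha}.$$
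The hypothesis reads $\nu(p+d\Lambda)\le c_*$. By (6) and the bound on $\bar\alpha$, $\|\mathrm I-\alpha_kA\|\le e^{-w_k/2}$.

Place time $k$ at the point $\sum_{m<i<k}w_i+w_k/2$. A *cell of level $j$* is the set of times placed in an interval $[i2^{-j},(i+1)2^{-j})$, when this set is nonempty. If such a cell $I$ has at least two elements, its extreme points are at distance at least $w_I/2$. Hence $w_I\le2^{1-j}$.

Let $\mathcal D_0$ be the set of cells of level $0$, so that $N:=|\mathcal D_0|\le w+1$. For $j\ge1$, let $\mathcal D_j$ consist of the cells of level $j$ whose parent has at least two elements. Then $|\mathcal D_j|\le2^jN$, and $\mathcal D_j$ is empty for large $j$. Every $I\in\mathcal D_j$ has $w_I\le2^{2-j}$, so time $k$ occurs in at most $\log_2(8/w_k)$ levels. Put $\sigma_I^2=\sigma^2\sum_{k\in I}\alpha_k^2$. Since $s\log(8/s)$ increases on $(0,1]$,
$$\sigma_I^2\le2^{2-j}\nu\quad(I\in\mathcal D_j),\qquad\sum_j\sum_{I\in\mathcal D_j}\sigma_I^2\le3\nu\Lambda w.\tag{11}$$

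**Step 2: A pathwise inequality.** For an interval $I$, let $G_I=\prod_{k\in I}(\mathrm I-\alpha_kA)$ and
$$L_I=-\sum_{k\in I}\alpha_kG_{I\cap(k,\infty)}\tilde A_kG_{I\cap(-\infty,k)},\qquad R_I=\Gamma_I-G_I-L_I.$$
Write $\ell_I=\|L_I\|$, $r_I=\|R_I\|$ and $s_I=\log(1+r_I)$. For a singleton, $R_I=0$. If $I$ consists of $I_1$ followed by $I_2$, then
$$R_I=G_2R_1+R_2G_1+(L_2+R_2)(L_1+R_1).$$
Consequently,
$$1+r_I\le(1+r_1)(1+r_2)+\ell_1\ell_2+\ell_1r_2+\ell_2r_1.$$
Divide by $(1+r_1)(1+r_2)$ and take logarithms. Since $r/(1+r)\le\min\{1,\log(1+r)\}$, we have $\ell_1r_2/(1+r_2)\le\epsilon s_2+(\ell_1-\epsilon)_+$ for any $\epsilon>0$. Thus
$$s_I\le\sum_{i=1,2}\big\{(1+\epsilon)s_i+\ell_i^2/2+(\ell_i-\epsilon)_+\big\}.\tag{12}$$
This also holds when one of the two parts is empty.

Take $\epsilon_j=2^{-j/4}/50$, so that $\prod_j(1+\epsilon_j)\le2$, and define
$$X_j=\sum_{I\in\mathcal D_j}\ell_I^2,\qquad X_j'=\sum_{I\in\mathcal D_j}(\ell_I-\epsilon_j)_+.$$
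Iterating (12) gives $\sum_{I\in\mathcal D_0}s_I\le\sum_{j\ge1}(X_j+2X_j')$. For $I\in\mathcal D_0$ we have $w_I\le2$, so
$$\|\Gamma_I\|\le e^{-w_I/2}+\ell_I+r_I\le\exp(-w_I/2+3\ell_I+3s_I).$$
Multiplying these bounds yields
$$\log\|\Gamma_{m+1:n}\|\le-\frac w2+\frac{3N}{50}+6\sum_{j\ge0}(X_j+X_j').\tag{13}$$

**Step 3: Exponential moments at one level.** The unit sphere has a $1/4$-net with at most $9^d$ points, and $\|L\|\le2\max\langle u,Lv\rangle$ over pairs from this net (Vershynin, 2018, Chapter 4). The cells of one level are disjoint, and the matrices $G_I$ are deterministic contractions. Sum SG($\sigma$) over one pair of net points for each cell. For every $\mathcal T\subset\mathcal D_j$ and all $\lambda_I\ge0$, this gives
$$\mathsf E\exp\Big(\sum_{I\in\mathcal T}\lambda_I\ell_I\Big)\le\prod_{I\in\mathcal T}81^de^{2\lambda_I^2\sigma_I^2}.$$
Integrate this with $\lambda_I=|\zeta_I|/(\sqrt8\,\sigma_I)$, where the $\zeta_I$ are independent standard normal variables. Since $\sqrt2\cdot81^d\le e^{5d}$, the variables $Y_I=\exp\{\ell_I^2/(16\sigma_I^2)-5d\}$ satisfy $\mathsf E\prod_{I\in\mathcal T}Y_I\le1$. Expanding the product, we obtain for all $x_I,y_I\ge0$
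$$\mathsf E\prod_{I\in\mathcal D_j}(x_I+y_IY_I)\le\prod_{I\in\mathcal D_j}(x_I+y_I).\tag{14}$$

Put $\mu_j=2^j/(64\nu)$ and $\vartheta_I=16\mu_j\sigma_I^2$. By (11), $\vartheta_I\le1$. Concavity gives
$$e^{\mu_j\ell_I^2}=e^{5d\vartheta_I}Y_I^{\vartheta_I}\le e^{5d\vartheta_I}(1-\vartheta_I+\vartheta_IY_I).$$
Since $\epsilon(\ell-\epsilon)_+\le(\ell^2-\epsilon^2)_+$, we also have
$$e^{\mu_j\epsilon_j(\ell_I-\epsilon_j)_+}\le1+e^{5d-\mu_j\epsilon_j^2}Y_I\le1+2^{-j}Y_I.$$
The last inequality holds because $\mu_j\epsilon_j^2\ge5d\,2^{j/2}$ when $c_*$ is small. Now (14) gives
$$\mathsf E\,e^{\mu_jX_j}\le\exp\Big(80d\mu_j\sum_{I\in\mathcal D_j}\sigma_I^2\Big),\qquad\mathsf E\,e^{\mu_j\epsilon_jX_j'}\le e^N.\tag{15}$$

**Step 4: Collecting terms.** Apply Hölder's inequality to (13), with the weights $6p/\mu_j$ and $6p/(\mu_j\epsilon_j)$. Their sum is $C_1p\nu$ for a universal $C_1$, and this is at most one when $c_*$ is small. By (11) and (15),
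$$\log\|\Gamma_{m+1:n}\|_p\le-\frac w2+\frac{3N}{50}+1440\,d\Lambda\nu w+C_1\nu N.$$
For small $c_*$ the right side is at most $-w/2+(w+1)/4$. Since $e^{1/4}<2$, the proof is complete. ∎

## 3. Application to Linear Stochastic Approximation

Following Aguech, Moulines and Priouret (2000) and Durmus et al. (2021), write $\tilde\theta_n=\Gamma_{1:n}\tilde\theta_0+J_n+H_n$, where $J_0=H_0=0$ and
$$J_n=(\mathrm I-\alpha_nA)J_{n-1}+\alpha_n\xi_n,\qquad H_n=\{\mathrm I-\alpha_n(A+\tilde A_n)\}H_{n-1}-\alpha_n\tilde A_nJ_{n-1}.$$
For Markovian noise, Durmus et al. (2021) show that $J_n$ is the leading term. The next theorem obtains this separation from bounds on scalar sums alone.

**Theorem 4.** *Assume (6) and SG($\sigma$). Assume also that $\mathsf E\exp(\sum_k\langle u_k,\xi_k\rangle)\le\exp(\varsigma^2\sum_k\|u_k\|^2/2)$ for all finite deterministic sequences $(u_k)$. Let $p\ge1$, and let the steps be positive and non-increasing, with*
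$$\alpha_k\le(1+a\alpha_{k+1}/16)\,\alpha_{k+1},\qquad\alpha_1\le a/(2\|A\|^2),\qquad\kappa(\alpha_1)\le c_*/600.$$
*Then, for a universal constant $C$,*
$$\|J_n\|_p\le C\varsigma\sqrt{\frac{(p+d)\alpha_n}a},\qquad\|H_n\|_p\le C\,\frac{\sigma\varsigma\alpha_n}a\Big\{p+d\log\frac e{a\alpha_n}\Big\}.$$

*Proof.* Put $W_k=a\sum_{k<i\le n}\alpha_i$. The step condition gives $\alpha_k\le\alpha_ne^{W_k/16}$, and hence $\kappa(\alpha_k)\le\kappa(\alpha_n)e^{W_k/16}$. For a unit vector $u$, the variable $\langle u,J_n\rangle$ is sub-Gaussian with variance proxy
$$\varsigma^2\sum_{k\le n}\alpha_k^2e^{-W_k}\le C\varsigma^2\alpha_n/a.$$
A union bound over a $1/2$-net proves the first estimate.

For the second, rescale $\xi$ so that $\varsigma=\sigma$. Cut $\{1,\dots,n\}$ into intervals $I$ with $a\sum_I\alpha_k\in[1/2,1]$, the last one possibly shorter. By linearity, $H_n=\sum_IH_n^I$, where $(J^I,H^I)$ is driven by $\xi_k\mathbb 1\{k\in I\}$.

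Fix an interval $I$ starting at $m+1$. Put $y_k=\prod_{m<i\le k}(1-a\alpha_i)$, so that $y_k\ge e^{-2}$ on $I$. Put $\lambda^2=c_*/\{600\,\kappa(\alpha_{m+1})\}$, which is at least one because $\kappa$ is increasing. The vector $(\lambda^2H_k^I,\lambda J_k^I,y_k)$ equals $(0,0,1)$ at time $m$. It solves the homogeneous recursion in $\mathbb R^{2d+1}$ with matrices
$$\operatorname{diag}(A,A,a)+\begin{pmatrix}\tilde A_k&\lambda\tilde A_k&0\\0&0&-\lambda\,\mathbb 1\{k\in I\}\,\xi_k/y_{k-1}\\0&0&0\end{pmatrix}.$$
By Hölder's inequality, the second matrix satisfies SG($\hat\sigma$) with $\hat\sigma^2=200\lambda^2\sigma^2$. Theorem 2(a) applies with $\bar\alpha=\alpha_{m+1}$ and gives
$$\|H_n^I\|_p\le2\lambda^{-2}e^{-W_m/4}\le C\kappa(\alpha_n)e^{-3W_m/16}.$$
The sum over $I$ is bounded by a geometric series. ∎

### 3.1 Verifying the Conditions

**Markov chains.** Consider a chain $(X_k)_{k\ge0}$ with kernel $\mathrm P$ and invariant law $\pi_0$, and the following assumption.

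**M.** We have $\pi_0(V)<\infty$. There are constants $B,K$ and $\rho<1$, and a function $U\ge0$, such that $\mathrm PV\le Ke^{-U}V$ and $|\mathrm P^nh-\pi_0(h)|\le B\rho^nV$ whenever $|h|\le V$.

**Proposition 5.** *Assume M. Then C1 holds for all bounded measurable functions of a window $(X_k,\dots,X_{k+\tau})$, and $\mathsf E\exp\{\sum_{k\in T}U(X_k)\}\le K'^{\,1+|T|}$ for some $K'$. Hence, if $1<p<q$, $\|\bar A\|\le Ce^{U/q}$ and $-\pi_0(\bar A)$ is Hurwitz, then $\bar A$ is $p$-stable.*

Assumption UE1 of Durmus et al. (2021) implies M with $U=c(\log V)^\delta$. Their theorem requires non-increasing steps and $\|\bar A\|\le C(\log V)^\beta$ with $\beta<2\delta-1$. Proposition 5 allows arbitrary small steps and growth of order $\exp\{c(\log V)^\delta/q\}$.

**Replay.** Let $\iota$ map times to times and take each value at most $R$ times. Thus $(Z_{\iota(k)})$ presents the data in any order, with any delays and with bounded reuse.

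**Proposition 6.** *If $(Z_k)$ satisfies C1, C2($Rq$) or SG($\sigma$), then $(Z_{\iota(k)})$ satisfies C1, C2($q$) or SG($\sigma\sqrt R$), respectively. The constants do not depend on $\iota$.*

*Proof.* Split the times into $R$ sets on which $\iota$ is injective and apply Hölder's inequality. For C1, use its exponential form (4). ∎

By conditioning, $\iota$ may also be random and independent of the data.

**Gaussian sequences.** Let $(Z_k)$ be jointly Gaussian with standard marginal $\pi$, and suppose its covariance operator has norm at most $R$. Chen, Dafnis and Paouris (2015, Theorem 1) show that
$$\mathbb E\prod_kf_k(Z_k)\le\prod_k\pi(f_k^R)^{1/R}\qquad\text{for all }f_k\ge0.$$
This gives C1 by Hoeffding's lemma, and C2($q$) for every $g\in L^{Rq}(\pi)$. So every $\bar A$ of polynomial growth with $-\pi(\bar A)$ Hurwitz is $p$-stable for all $p$. This covers every stationary Gaussian sequence with bounded spectral density. It includes band-limited sequences, which are determined by their remote past.

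### 3.2 Temporal Difference Learning Algorithms

With features $\psi$, discount $\gamma\in(0,1)$ and $\lambda\in[0,1]$, TD($\lambda$) is the recursion (1) with the matrices
$$A_k=\sum_{s=0}^k(\lambda\gamma)^s\,\psi(X_{k-s})\{\psi(X_k)-\gamma\psi(X_{k+1})\}^\top.$$
Durmus et al. (2021) truncate this sum in order to verify their assumption on the chain. Theorem 1 applies without truncation.

**Corollary 7.** *Assume M. Suppose that $\pi_0(\psi\psi^\top)$ is positive definite and that $\|\psi\|\le C(1+U)^r$ for some $r\ge1$. Then the products of TD($\lambda$) satisfy (3) for every $p\ge1$.*

**Conclusions.** Exponential stability of LSA reduces exactly to scalar estimates over unordered sets of times. Under sub-Gaussian estimates, the safe step size is now known up to a constant. Theorems 1 and 3 characterize the noise for a whole class of matrix functions, and an individual function can be stable under weaker conditions. We have not extended Theorem 3 to unbounded matrices.

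## Appendix A. Proof of Theorem 2(b)

Put $w=a\alpha\le1/2$ and $\alpha'=\alpha/(1-w)$. Each factor equals $(1-w)(\mathrm I-\alpha'\tilde A_k)$. One of the two terms of $\kappa(\alpha)$ is at least $C_*/2$.

**Case 1: $p\alpha\sigma^2/a\ge C_*/2$.** Take $\tilde A_k=\sigma\zeta_k\mathrm I$ with independent standard normal $\zeta_k$. This sequence satisfies SG($\sigma$). Let $q=\lfloor p/2\rfloor\ge p/4$. Then
$$\mathbb E(1+s\zeta)^{2q}=\sum_{k=0}^q\binom qk s^{2k}\prod_{i<k}(2q-2i-1)\ge(1+qs^2/e)^q,$$
because the inner product is at least $q!/(q-k)!\ge(q/e)^k$. So the squared $L^p$ norm of each factor is at least $(1-w)^2\{1+C_*w/(8e)\}$. This exceeds one if $C_*>48e$, since $(1-w)^{-2}\le1+6w$. The factors are independent, so the moments are unbounded.

**Case 2: $d\log(e/w)\,\alpha\sigma^2/a\ge C_*/2$.** We use the Hilbert matrix, as in the classical proof that the Rademacher–Menshov inequality is sharp. Let $L=\lceil1/w\rceil\ge2$. Let $M$ be the $L\times L$ matrix with $M_{jk}=1/\{4(j-k)\}$ off the diagonal and zeros on it. Hilbert's inequality gives $\|M\|\le1$ (Hardy et al., 1952).

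There is therefore a centered Gaussian pair $(\zeta,\zeta')$ in $\mathbb R^L\times\mathbb R^L$ with covariance
$$\begin{pmatrix}\mathrm I&M\\M^\top&\mathrm I\end{pmatrix}\preceq2\,\mathrm I.$$
Take independent copies indexed by $i=2,\dots,d-1$, and for $k\le L$ set
$$\tilde A_k=\frac\sigma{\sqrt2}\sum_{i=2}^{d-1}\big(\zeta'_{k,i}\,e_ie_1^\top+\zeta_{k,i}\,e_de_i^\top\big).$$
The covariance bound gives SG($\sigma$). Every product of three such matrices vanishes, so $\mathbb E\prod_{k\le L}(\mathrm I-\alpha'\tilde A_k)=\mathrm I+\mu\,e_de_1^\top$, where
$$\mu=\frac{(d-2)\alpha'^2\sigma^2}8\sum_{l=1}^{L-1}\frac{L-l}l\ge c\,d\alpha^2\sigma^2L\log(eL)\ge cC_*/2$$
for a universal $c>0$.

On the next $L$ times use an independent copy with $e_1$ and $e_d$ exchanged. Repeat this pair of blocks independently. The whole sequence satisfies SG($\sigma$), and
$$\mathbb E\,\Gamma_{1:2LN}=\big\{(1-w)^{2L}(\mathrm I+\mu e_1e_d^\top)(\mathrm I+\mu e_de_1^\top)\big\}^N.$$
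The matrix in braces is symmetric, and its first diagonal entry is at least $e^{-6}(1+\mu^2)$. This exceeds one for large $C_*$. Hence $\mathbb E\|\Gamma_{1:2LN}\|\ge\|\mathbb E\,\Gamma_{1:2LN}\|\to\infty$. ∎

## Appendix B. Proofs of Theorem 3 and Example 1

**Lemma 8.** *There is a universal $c_0>0$ with the following property. Let $|f_k|\le1/2$, $0<\epsilon\le1$, $0<\alpha\le c_0\epsilon$, $h\ge1/(\alpha\sqrt\epsilon)$ and $n=Nh$. Let $I_1,\dots,I_N$ be the consecutive blocks of length $h$. If $\sum_j|\sum_{k\in I_j}f_k|>7\sqrt\epsilon\,n$, then the product formed from (7) with constant step $\alpha$ has norm at least $e^{\alpha\epsilon n}$.*

*Proof.* Let $(x_k,y_k)=\Gamma_{1:k}e_1$ and $u_k=y_k/x_k$. Then $x_k=(1-\alpha\epsilon+\alpha f_ku_{k-1})x_{k-1}$ and
$$u_k=(1-\vartheta_k)u_{k-1}+\vartheta_kf_k(1-u_{k-1}^2),\qquad\vartheta_k=\frac\alpha{1-\alpha\epsilon+\alpha f_ku_{k-1}}.$$
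For $\alpha\le1/4$, induction gives $\vartheta_k\in(0,1]$, $x_k>0$ and $|u_k|\le1/2$. Put $q_k=x_k^2-y_k^2$. Taylor expansion gives, with universal error constants,
$$\log\frac{q_k}{q_{k-1}}=2\alpha\Big(\frac{u_{k-1}^2}{1-u_{k-1}^2}-\epsilon\Big)+O(\alpha^2),$$
$$\operatorname{artanh}u_k-\operatorname{artanh}u_{k-1}=\alpha\Big(f_k-\frac{u_{k-1}}{1-u_{k-1}^2}\Big)+O(\alpha^2).$$
Sum the second identity over a block. For small $c_0$,
$$\Big|\sum_{k\in I_j}f_k\Big|\le\frac2\alpha+\sqrt\epsilon\,h+\frac43\sum_{k\in I_j}|u_{k-1}|\le3\sqrt\epsilon\,h+\frac43\sum_{k\in I_j}|u_{k-1}|.$$
The hypothesis therefore forces $\sum_k|u_{k-1}|\ge3\sqrt\epsilon\,n$, and so $\sum_ku_{k-1}^2\ge9\epsilon n$. The first identity now gives
$$\log\|\Gamma_{1:n}\|\ge\tfrac12\log q_n\ge\alpha\sum_ku_{k-1}^2-2\alpha\epsilon n\ge\alpha\epsilon n.\qquad∎$$

**Proof of Theorem 3.** Clearly (a) implies (b). Assume (b), and center and rescale $f$. Choose a step $\alpha\le c_0\epsilon$ provided by (b), and choose $h$ as in Lemma 8. By the lemma and Markov's inequality, the event in (c), with $7\sqrt\epsilon$ in place of $\epsilon$, has $\mathsf P$-measure at most $Ke^{-\alpha\epsilon hN}$. Since $\epsilon$ is arbitrary, (c) follows.

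Assume (c), and let $\bar A\in\mathcal H$. Take $a_0,\epsilon,B,\eta$ as in Section 2.1, with $M$ so large that $A'=\bar A$. Condition (c) passes from $h$ to its multiples, so one $h$ serves all entries of $\bar A$ at accuracy $\epsilon/d^2$. On the blocks $I_j$ of length $h$ after time $m$, put
$$\Delta_j=\Big\|\sum_{k\in I_j}\{\bar A(Z_k)-A\}\Big\|-\epsilon h.$$
These variables are bounded, and $\mathsf P(\sum_{j\le N}\Delta_j>0)\le Ke^{-cN}$. Hence there is $\delta>0$ with $\mathsf E\exp(\delta\sum_{j\le N}\Delta_j)\le1+K$ for all $m,N$. By (10), the same bound holds for $\sum_js_j\Delta_j$ with non-increasing weights $s_j\in[0,\delta]$.

Let $\alpha_{(j)}$ be the last step of $I_j$. Monotonicity gives $\sum_j\sum_{k\in I_j}(\alpha_k-\alpha_{(j)})\le h\bar\alpha$, so
$$\sum_j\|D_{I_j}\|\le\sum_j\alpha_{(j)}\Delta_j+\epsilon t+2Bh\bar\alpha.$$
Take $\bar\alpha\le\min(2\eta/h,\delta/p)$ and multiply the bounds (8). A final incomplete block costs a constant factor. We obtain $\|\Gamma_{m+1:n}\|_p\le Ce^{-(a_0-4\epsilon)t}$, which proves (a). ∎

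**Proof of Example 1.** The mean word length is finite, so the stationary version exists, and its marginal is uniform. In a sum over an interval, complete long words contribute zero. Each of the two boundary words contributes at most its parameter $L$ in modulus. This parameter has size-biased weight proportional to $Le^{-L}$. Given the positions and types of the words, the single signs are independent. Hoeffding's inequality therefore gives
$$\mathbb P\Big(\Big|\sum_{k=m+1}^{m+n}Z_k\Big|>\epsilon n\Big)\le K_\epsilon e^{-c_\epsilon n}\qquad\text{for every }\epsilon>0.$$

Let $\bar A(z)=a+bz$ with $a>0$. It follows that $\mathbb E\exp\{\delta\sum_{k=m+1}^{n}(-bZ_k-a/2)\}$ is bounded in $m,n$ for some $\delta>0$. For small steps, $|1-\alpha\bar A|\le e^{-\alpha\bar A}$. Together with (10), this proves (3) along non-increasing steps.

For the matrix, fix $\alpha\le c_0\epsilon$ and take $h$ as in Lemma 8. The word with parameters $(h,N)$ starts at time one with probability $c_hN^{-3}$, where $c_h>0$. On this event, with $n=2hN$, the block sums of $f$ have total modulus $n/2>7\sqrt\epsilon\,n$. Thus $\mathbb E\|\Gamma_{1:n}\|\ge c_hN^{-3}e^{\alpha\epsilon n}\to\infty$. ∎

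## Appendix C. Drift Conditions and Temporal Difference Learning

**Proof of Proposition 5.** Assumption M gives $\mathrm P^jV\le K_1V$ for all $j\ge0$ and some $K_1$. Hence $e^U\mathrm P^jV\le K_1KV$ for $j\ge1$. Insert the factor $V(X_{1+\max T})\ge1$ and condition backwards in time. This gives
$$\mathsf E\exp\Big\{\sum_{k\in T}U(X_k)\Big\}\le K_1(K_1K)^{|T|}.$$
Also $e^U\le KV$, so $e^U$ is $\pi_0$-integrable.

Let $f=f(X_0,\dots,X_\tau)$ be bounded with negative stationary mean. Choose $s>0$ with $\mathbb E_{\pi_0}e^{sf}<1$. Then choose $\beta>0$ so that the functions
$$\phi=1+\beta V,\qquad\chi(x)=\mathbb E_x[e^{sf}\phi(X_\tau)]$$
satisfy $\pi_0(\chi)\le1$. Since $\chi\le K_2V$ for some $K_2$, assumption M provides $h\ge1$ such that $\mathrm P^j\chi\le\phi$ for all $j\ge h$.

If the gaps in $S$ are at least $h+\tau$, backward conditioning gives
$$\mathbb E_x\exp\Big\{s\sum_{k\in S}f(X_k,\dots,X_{k+\tau})\Big\}\le\mathrm P^{\min S}\chi(x)\le K_1K_2V(x).$$
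Split a general $S$ into residue classes modulo $h+\tau$. Hölder's inequality gives the exponential form of C1, with $\delta=s/(h+\tau)$. The last claim follows from (5) and Theorem 1, applied to the functions bounded by a multiple of $e^{U/q}$. ∎

**Proof of Corollary 7.** Apply Theorem 1 to the matrix sequence $Z_{k+1}=A_k$, with $\bar A$ the identity map and $\mathcal F$ the Lipschitz functions. Let $\pi$ be the law of the matrix formed from the two-sided stationary chain with an infinite trace. It has a first moment because $\pi_0(e^U)<\infty$.

The Hurwitz property is the computation of Tsitsiklis and Van Roy (1997). For $u\ne0$, put $c_s=\mathbb E_{\pi_0}[\langle u,\psi(X_0)\rangle\langle u,\psi(X_s)\rangle]$. Then $|c_s|\le c_0$ and
$$\langle u,Au\rangle=c_0-\gamma(1-\lambda)\sum_{s\ge1}(\lambda\gamma)^{s-1}c_s\ge\frac{1-\gamma}{1-\lambda\gamma}\,c_0>0.$$

Put $\vartheta=1/(2r)$, and choose $\varrho\in(0,1)$ with $\varrho^2\ge(\lambda\gamma)^\vartheta$. Define
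$$\Omega_k=(1-\varrho)\sum_{s=0}^{k+1}\varrho^sU(X_{k+1-s}).$$
Jensen's inequality in $s$ and Proposition 5 give, for some $K\ge1$,
$$\mathsf E\exp\Big(\sum_{k\in T}\Omega_k\Big)\le K^{1+|T|}.\tag{16}$$
Let $A_k^\tau$ keep only the terms $s<\tau$ of $A_k$. The map $t\mapsto t^\vartheta$ is subadditive and $\|\psi\|^\vartheta\le C(1+U)^{1/2}$. Hence, for all $\tau\ge0$,
$$\|A_k-A_k^\tau\|^\vartheta\le C\varrho^\tau(1+\Omega_k).\tag{17}$$
Taking $\tau=0$ gives $(1+\|A_k\|)^q\le C_qe^{\Omega_k}$. By (16), C2($q$) holds for every $q$.

Finally, let $f$ be bounded and Lipschitz with $\pi(f)=-3\epsilon<0$. Such an $f$ is $\vartheta$-Hölder, so (17) gives $|f(A_k)-f(A_k^\tau)|\le e_\tau(1+\Omega_k)$ with $e_\tau\to0$. Choose $\tau$ so that $e_\tau(1+\log K)\le\epsilon$ and the stationary mean of $f(A_k^\tau)$ is at most $-2\epsilon$. Then
$$f(A_k)\le\{f(A_k^\tau)+\epsilon\}+e_\tau(\Omega_k-\log K).$$
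For $k\ge\tau$, the first term is a fixed bounded function of a finite window, with negative stationary mean. The earlier times cost a constant factor. Proposition 5, (16) and the Cauchy–Schwarz inequality now bound $\mathsf E\exp\{\delta\sum_Sf(A_k)\}$ uniformly in $S$ for small $\delta$. This is C1, and Theorem 1 completes the proof. ∎
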